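# A short proof of the pruning theorem for significant patterns in stratified data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mining significant patterns in data with $K$ strata requires the largest Cochran–Mantel–Haenszel statistic compatible with given upper bounds on the $K$ supports of a pattern. Llinares-López, Papaxanthos, Bodenham and Borgwardt showed that this maximum can be found in $O(K\log K)$ time by sorting the strata. Their proof uses derivatives to reduce the problem to the vertices of a box, and then an induction on $K$ to locate the best vertex. Here we replace both stages by one chain of three elementary inequalities. The same chain also removes the restriction on the supports in their theorem.

## 1 Introduction

*Significant pattern mining* looks for combinations of features that are associated with a binary label. Because the candidates are so numerous, it depends on Tarone's notion of *testability* [1], which Terada et al. [2] brought to the field. A pattern whose support rules out a small $p$-value can be left out of the multiple testing correction. A branch of the search containing only such patterns need not be visited.

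Llinares-López et al. [3] extended this approach to data stratified by a categorical covariate, using the Cochran–Mantel–Haenszel (CMH) test [4]. Their main theorem states that the maximisation needed to discard a branch, which ranges over a $K$-dimensional box, is solved exactly by sorting the strata and inspecting prefixes. The method was later developed for itemsets [5] and for genomic intervals [6].

The proof in [3] has two stages, and we know of no later proof that avoids this division. The first stage analyses the signs of partial derivatives to show that some vertex of the box is optimal. The second shows that some optimal vertex is a sorted prefix, by induction on $K$ with separate calculations for two and three strata. One could replace the second stage by an appeal to Neill's theorem on linear-time subset scanning for quasi-convex scores [7]. That theorem concerns subsets, however, so this route needs both Neill's proof and the reduction to vertices.

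*The aim of this article is to prove the theorem directly, by passing in one step from any point of the box to a prefix that is at least as good.*

Two of our ingredients are known. The identity $A^2/V=\max_t\,(2tA-t^2V)$ is classical, and Shen and Yu [8] use it in fractional programming as the *quadratic transform*. Fixing a parameter to make a score additive, and then keeping the positive terms, is the approach of Speakman et al. [9] to subset scanning. What we add is that the CMH variance has a linear lower bound that is exact at every vertex. This lets the two ideas act on the whole box at once, with no derivatives, induction or convexity theory. None of the cited results is assumed.

We recall the problem (Section 2), state the theorem and an extension to arbitrary supports (Section 3), and work through a small instance (Section 4). Complete proofs are in the Appendix.

## 2 Stratified data and the pruning problem

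### 2.1 The CMH statistic

Stratum $i\in\{1,\dots,K\}$ contains $n_i\ge1$ transactions, of which $n_{1,i}$ have label 1 and $n_{0,i}$ have label 0. Put $\gamma_i=n_{1,i}/n_i$. Suppose that a pattern occurs in $z_i$ transactions of the stratum, its *support*, and that $a_i$ of these have label 1. The admissible counts are the integers with

$$\max(0,\,z_i-n_{0,i})\le a_i\le\min(z_i,\,n_{1,i}).$$

The CMH statistic is

$$T_{\rm cmh}(a,z)=\frac{\bigl(\sum_i(a_i-\gamma_iz_i)\bigr)^2}{V(z)},\qquad V(z)=\sum_i\gamma_i(1-\gamma_i)\,z_i\Bigl(1-\frac{z_i}{n_i}\Bigr).\tag{1}$$

The numerator vanishes whenever $V(z)$ does, and we read $0/0$ as $0$. A stratum containing only one class contributes nothing to these sums or to those of the algorithm below. We therefore assume $0<\gamma_i<1$ without loss of generality.

### 2.2 Testability and pruning

Let $T^{\max}_{\rm cmh}(z)$ be the maximum of (1) over admissible $a$. The smallest $p$-value available to a pattern with supports $z$ is $1-F_{\chi^2_1}(T^{\max}_{\rm cmh}(z))$, where $F_{\chi^2_1}$ is the $\chi^2_1$ distribution function. The pattern is *testable* at level $\delta$ if this value is at most $\delta$.

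Extending a pattern cannot increase its supports. For a pattern with supports $x=(x_1,\dots,x_K)$, the relevant quantity is thus

$$T_{\rm prune}(x)=\max_{0\le z\le x}T^{\max}_{\rm cmh}(z),\tag{2}$$

where $z$ is an integer vector and inequalities are coordinatewise. If $1-F_{\chi^2_1}(T_{\rm prune}(x))>\delta$, then no extension is testable and the branch can be discarded.

## 3 Exact computation of $T_{\rm prune}$: sorting the strata

### 3.1 The algorithm

The algorithm makes a *left pass* with weights $w_i=\gamma_i$ and a *right pass* with weights $w_i=1-\gamma_i$.

> **Algorithm 1** (Algorithm 2 of [3]). Input: supports $x$.
>
> 1. For each $w\in\{\gamma,\,1-\gamma\}$:
>    - Set $\beta_i=(1-w_i)(1-x_i/n_i)$ for all $i$.
>    - Find a permutation $\pi$ with $\beta_{\pi(1)}\le\dots\le\beta_{\pi(K)}$, breaking ties arbitrarily.
>    - For $k=1,\dots,K$, set
>    $$H_w[k]=\frac{\bigl(\sum_{j\le k}w_{\pi(j)}x_{\pi(j)}\bigr)^2}{\sum_{j\le k}\beta_{\pi(j)}w_{\pi(j)}x_{\pi(j)}}.$$
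> 2. Return the largest of the $2K$ numbers $H_w[k]$.

We have corrected two misprints in the pseudocode of [3]. Its summands carry the outer index instead of the summation index. It also repeats the left sorting key in the right pass, whereas the appendix of [3] uses the intended key $\gamma_i(1-x_i/n_i)$. Section 4 shows that the key must be corrected.

**Theorem 1** ([3, Theorem 1]). *If $0\le x_i\le\min(n_{0,i},n_{1,i})$ for all $i$, then Algorithm 1 returns $T_{\rm prune}(x)$ in $O(K\log K)$ time.*

The cost is that of two sorts and $O(K)$ arithmetic operations on running sums. Correctness is proved in the Appendix. Given any point $z$, the proof compares each $\beta_i$ with the threshold $2V(z)/\sum_j w_jz_j$. It raises $z_i$ to $x_i$ if $\beta_i$ is below the threshold and lowers it to $0$ otherwise. This produces a prefix that is at least as good as $z$.

### 3.2 Arbitrary supports

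The search procedure of [3] never prunes at a pattern with $x_i>\min(n_{0,i},n_{1,i})$ in some stratum. This limitation can be removed by capping the supports, as is done for a single table in [2]. The two passes need different caps.

**Theorem 2.** *Let $0\le x_i\le n_i$ for all $i$. Run Algorithm 1 with $x_i$ replaced by $\min(x_i,n_{0,i})$ in the left pass and by $\min(x_i,n_{1,i})$ in the right pass. Then it returns $T_{\rm prune}(x)$ in $O(K\log K)$ time.*

Theorem 2 is also proved in the Appendix. The proof of Theorem 1 does not depend on it.

## 4 Examples

Take $K=2$, $n_1=n_2=10$ and $\gamma=(0.1,\,0.5)$.

**The two sorting orders.** For $x=(1,1)$, the ratio $(\sum_iw_iz_i)^2/V(z)$ takes the following values at the nonzero points of the box.

| $z$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|
| $w=\gamma$ | $10/81$ | $10/9$ | $20/17$ |
| $w=1-\gamma$ | $10$ | $10/9$ | $980/153$ |

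Hence $T_{\rm prune}(x)=10$, and the maximum is not attained at $x$. The right pass has keys $(0.09,\,0.45)$, so its first prefix is the optimum $(1,0)$. Using the left keys $(0.81,\,0.45)$ in both passes would miss this point and return $980/153\approx6.41$.

**Capped supports.** The supports $x=(3,1)$ lie outside the region of Theorem 1. In Theorem 2, the left pass uses $(3,1)$ and yields $10/9$ and $320/207$. The right pass uses $(1,1)$ and yields $10$ and $980/153$. Again $T_{\rm prune}(x)=10$.

## 5 Conclusions

The pruning theorem of [3] follows from three facts. The variance has a linear lower bound that is exact at the vertices, a linear function on a box is maximised by following the signs of its coefficients, and squares are nonnegative. The coefficients of the linear bound also explain the sorting keys. With capped supports, the same argument gives the exact value of (2) for every pattern at the same asymptotic cost.

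## A Appendix

We restate and prove both theorems. The running time was established in Section 3.1, and capping adds only $O(K)$ operations.

### Proofs

**Theorem 1.** *If $0\le x_i\le\min(n_{0,i},n_{1,i})$ for all $i$, then Algorithm 1 returns $T_{\rm prune}(x)$ in $O(K\log K)$ time.*

*Proof.* Write $A_w(z)=\sum_iw_iz_i$. For $0\le z\le x$, each $a_i$ ranges over $0,\dots,z_i$. The extreme values of $\sum_i(a_i-\gamma_iz_i)$ are therefore $-A_\gamma(z)$ and $A_{1-\gamma}(z)$, so

$$T^{\max}_{\rm cmh}(z)=\max_{w\in\{\gamma,\,1-\gamma\}}\frac{A_w(z)^2}{V(z)}.$$

Fix $w$ and write $A=A_w$. Call $y$ a *prefix* if, for some $k\ge1$, it agrees with $x$ in coordinates $\pi(1),\dots,\pi(k)$ and is zero elsewhere. Since $1-z_i/n_i\ge1-x_i/n_i$, we have

$$V(z)\ge\sum_i\beta_iw_iz_i,\qquad\text{with equality if every } z_i\in\{0,x_i\}.\tag{3}$$

In particular, the numbers $H_w[k]$ are the values of $A^2/V$ at the prefixes. Prefixes lie in the box, so it suffices to match or exceed the value at each $z$ by the value at a prefix.

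This is trivial for $z=0$. Otherwise $A(z)$ and $V(z)$ are positive. Put

$$t=\frac{A(z)}{V(z)},\qquad y_i=\begin{cases}x_i&\text{if } t\beta_i<2,\\ 0&\text{otherwise.}\end{cases}$$

Then

$$\begin{aligned}
\frac{A(z)^2}{V(z)}=2tA(z)-t^2V(z)
&\le t\sum_i w_iz_i\,(2-t\beta_i)\\
&\le t\sum_i w_iy_i\,(2-t\beta_i)
=2tA(y)-t^2V(y)\le\frac{A(y)^2}{V(y)}.
\end{aligned}\tag{4}$$

The first inequality is (3). The second holds term by term, by the choice of $y$, and the equality after it is the equality case of (3). The left side is positive, so these steps force $y\ne0$ and hence $V(y)>0$. The last inequality is then $(A(y)-tV(y))^2\ge0$.

Finally, $y$ is a prefix, because $\{i:\beta_i<2/t\}$ is a nonempty initial segment of the sorted order, however ties are broken. $\square$

**Theorem 2.** *Let $0\le x_i\le n_i$ for all $i$. Run Algorithm 1 with $x_i$ replaced by $\min(x_i,n_{0,i})$ in the left pass and by $\min(x_i,n_{1,i})$ in the right pass. Then it returns $T_{\rm prune}(x)$ in $O(K\log K)$ time.*

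*Proof.* Every prefix $y$ of a capped vector satisfies $0\le y\le x$. Its value is $T_{\rm cmh}(0,y)$ in the left pass and $T_{\rm cmh}(y,y)$ in the right pass, and the caps make these counts admissible. The output is therefore at most $T_{\rm prune}(x)$.

Conversely, take $0\le z\le x$ and an admissible $a$ with $T_{\rm cmh}(a,z)>0$. Let $D=\sum_i(a_i-\gamma_iz_i)$. Exchanging the class labels negates $D$, preserves $V$ and exchanges the two passes, so we may assume $D>0$. The right pass uses

$$w_i=1-\gamma_i,\qquad u_i=\min(x_i,n_{1,i}),\qquad\beta_i=\gamma_i(1-u_i/n_i).$$

Put $s_i=\min(z_i,n_{1,i})-\gamma_iz_i$, so that $D\le\sum_is_i$, and let $v_i$ be the $i$th summand of $V(z)$. We claim that

$$0\le s_i\le w_iu_i\qquad\text{and}\qquad v_i\ge\beta_is_i.\tag{5}$$

If $z_i\le n_{1,i}$, then $s_i=w_iz_i$ and $z_i\le u_i$, which gives (5). If $z_i>n_{1,i}$, then $u_i=n_{1,i}$ and $\beta_i=\gamma_iw_i$. In that case

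$$0\le s_i=\gamma_i(n_i-z_i)\le\gamma_in_{0,i}=w_iu_i,\qquad v_i=\beta_i\,\frac{z_i}{n_i}\,(n_i-z_i)\ge\beta_is_i,$$

which proves the claim.

Now put $t=D/V(z)$, and let $y_i=u_i$ if $t\beta_i<2$ and $y_i=0$ otherwise. By (5), the chain (4) becomes

$$\frac{D^2}{V(z)}=2tD-t^2V(z)\le t\sum_is_i(2-t\beta_i)\le t\sum_iw_iy_i(2-t\beta_i)=2tA_w(y)-t^2V(y)\le\frac{A_w(y)^2}{V(y)}.$$

As before, positivity forces $y\neq0$, and then $V(y)>0$ because $u_i<n_i$ for all $i$. Since $y$ is a prefix of $u$, the last ratio is one of the values computed in the right pass. $\square$
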